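# Self-Essential Anti-Coordination Games Meet Exact Matching: Equilibria on Graphs with Few Eigenvalues Below −2

Claude

*Autonomous unpublished manuscript*

## Abstract

In a self-essential anti-coordination game on a network, each agent counts its own action together with those of its neighbors when applying its threshold. Qiu et al. (AAAI 2023) proved that deciding whether such a game has a pure Nash equilibrium (NE) is **NP**-complete. We ask what the spectrum of an undirected, unweighted network says about this problem. Let $\nu$ be the number of adjacency eigenvalues below $-2$. For $\nu=0$ we give a deterministic polynomial-time algorithm. For every fixed $k\ge1$, we show that the problem on graphs with $\nu\le k$ is polynomial-time equivalent to Exact Matching, and hence solvable in randomized polynomial time. The exponent is $2^{O(k)}$, and it must be $\Omega(k^2)$ under the randomized Exponential Time Hypothesis. The main tool is a structure theorem: if $A$ is the adjacency matrix, then $A+2I$ is a Gram matrix of roots and zero vectors plus an integer matrix of rank $2^{O(\nu)}$. In contrast, the problem remains **NP**-complete when all eigenvalues are at least $-2.1$.

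## 1 Introduction

Anti-coordination games describe agents who gain by differing from their neighbors, such as drivers choosing lanes or firms choosing markets. Qiu et al. [23] distinguish two decision modes. In the *self non-essential* (SN) mode, an agent looks only at its neighbors, and an NE always exists and is easy to find. In the *self-essential* (SE) mode, the agent also counts its own action, and existence becomes **NP**-complete. They give efficient SE algorithms for two classes of undirected graphs: complete graphs and graphs without even cycles.

One of these classes is dense and the other sparse, but in both of them every block has least eigenvalue greater than $-2$. This number comes from the SE rule itself. The SE equilibria are exactly the Boolean first-order stationary points of a quadratic function on the unit cube with Hessian $A+2I$. Each eigenvalue below $-2$ gives a direction in which this function fails to be convex.

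This suggests the question studied here: *can equilibria be found efficiently when the network has only a few eigenvalues below $-2$, or when none of them is far below $-2$?* With randomization allowed, the first answer is yes. The second answer is already no at $-2.1$, unless **P** = **NP**.

Write $\nu(G)$ for the number of eigenvalues of $G$ below $-2$, with multiplicity. Line graphs have $\nu=0$. Adding an arbitrary vertex raises $\nu$ by at most one, and so does completely joining two components. Graphs of bounded adjacency rank also have bounded $\nu$. Thus bounded $\nu$ allows unbounded degree, unbounded treewidth and arbitrarily negative least eigenvalue.

**Main Contributions**

- **Finding an NE.** For fixed $k\ge1$, equilibrium existence and finding on graphs with $\nu\le k$ are equivalent to Exact Matching under polynomial-time Turing reductions (Theorem 4.10). The resulting randomized algorithm takes time $n^{2^{O(k)}}$. Under the randomized Exponential Time Hypothesis (ETH), the exponent must be $\Omega(k^2)$ (Theorem 4.3).
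- **Structure.** We extend the root-system description of graphs with $\nu=0$ to all graphs, up to an error of rank $2^{O(\nu)}$ (Theorem 4.7).
- **Special classes.** We give deterministic algorithms for three classes, one of which contains both undirected classes of [23] (Theorem 4.11).
- **The least eigenvalue.** In terms of the least eigenvalue, hardness begins between $-2.019$ and $-2.1$. For graphs of large minimum degree, it begins exactly at $-1-\sqrt2$ (Theorems 5.1 and 5.2).

| Condition on the graph | Existence of an NE |
|---|---|
| $\nu=0$ | **P** |
| $\nu\le k$, fixed $k\ge1$ | equivalent to Exact Matching; in **RP** |
| at most $k$ eigenvalues $\le-2$, fixed $k$ | **P** |
| least eigenvalue $\ge-2.019$ | **P** |
| least eigenvalue $\ge-2.1$ | **NP**-complete |

*Table 1. Overview of results for the SE mode, under both synchronous and sequential updates.*

## 2 Related Work

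**The existence of NE.** The closest work is [23]. Klimm and Stahlberg [17] study binary network games with other response patterns, and Lampis and Lu [19] study graphical games of bounded width. Particular thresholds turn SE equilibria into known objects: independent 2-dominating sets [3] and, when all degrees are even, strictly unfriendly bipartitions [15]. To our knowledge, SE equilibria have not been studied through the spectrum.

**Spectra and convexity.** Bramoullé, Kranton and D'Amours [4] relate the least eigenvalue to uniqueness and stability in network games with continuous actions, using a quadratic potential. Convexifying a Boolean quadratic by a diagonal shift goes back to Hammer and Rubin [12]. Enumerating over a few exceptional eigendirections is familiar from approximation algorithms [2]. It does not by itself give exact algorithms, since general quadratic programming is **NP**-hard with one negative eigenvalue [22].

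**Graphs with least eigenvalue near $-2$.** Cameron, Goethals, Seidel and Shult [6] classified the graphs with $\nu=0$ using root systems. Hoffman [13], Jiang and Polyanskii [16], and Acharya and Jiang [1] go further by relaxing the bound on the least eigenvalue. Our structure theorem assumes no such bound. Its proof borrows two ideas: treating differences of adjacent vertices as roots [5, Ch. 3], and Hoffman's use of a large homogeneous set as a single ideal vertex [13].

**Exact Matching.** This problem of Papadimitriou and Yannakakis [24] is in **RP** [21]. It is not known to be in **P** on general graphs. Recent preprints announce a polynomial algorithm for bipartite graphs [7] and a subexponential one in general [10]. Lassota and Ligthart [20] reduce matching-type integer programs with a few extra rows to Exact Matching. Lemma 4.9 uses the same standard reductions, and Theorem 4.3 uses their encoding of coefficients by even cycles. In their setting the matching structure is part of the input, whereas we must derive it from the spectrum.

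## 3 Preliminaries and Problem Definition

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, not necessarily connected, with adjacency matrix $A$. Put
$$M=A+2I,\qquad \langle x,y\rangle=x^TMy.$$
The unit vector at $v$ is $e_v$, and $J$ is the all-ones matrix. PSD means positive semidefinite, and $P_X$ is the principal submatrix of $P$ on $X$. The number $\nu(G)$ is both the largest dimension of a subspace on which $M$ is negative definite and the smallest codimension of one on which it is PSD.

**Update rules.** In the SE mode, agent $v$ chooses action 1 iff at least $\tau_1(v)$ members of its closed neighborhood play 0. Put $b_v=\deg(v)+2-\tau_1(v)$, which is called $\tau_0(v)$ in [23]. Then $v$ chooses 1 iff fewer than $b_v$ members of its closed neighborhood play 1. We denote the game by $(G,b)$. Any $b\in\mathbb Z^V$ is allowed, since $b_v$ can be truncated to $[0,\deg(v)+2]$.

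Following [23], an NE is a profile $x\in\{0,1\}^V$ in which every agent is *stable*, meaning that it keeps its action. This notion does not depend on the update order.

**Definition 3.1 (Equilibrium existence/finding).** EQE asks whether $(G,b)$ has an NE. EQF asks for an NE if there is one.

**Definition 3.2 (Exact Matching).** Given a graph with red and blue edges and an integer $\ell$, decide whether some perfect matching has exactly $\ell$ red edges.

**Observation 3.3.** *Agent $v$ is stable at 1 iff $(Mx)_v\le b_v$, and stable at 0 iff $(Mx)_v\ge b_v$. Hence $x\in\{0,1\}^V$ is an NE iff*
$$(Mx-b)^T(x'-x)\ge0\quad\text{for all }x'\in[0,1]^V.\tag{1}$$

Indeed, the closed neighborhood of $v$ contains $(Mx)_v-x_v$ ones. In particular, an agent with $b_v=2$ is stable at 1 iff no neighbor plays 1, and stable at 0 iff at least two neighbors do.

**Known tools.** We use the following results.

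- **(F1)** A symmetric integer matrix whose diagonal entries all equal 2 is PSD if all its principal submatrices of order at most 10 are PSD (Vijayakumar [27]; see [16, §1]).
- **(F2)** Consider Euclidean vectors of squared length 2 with integer inner products. If they cannot be split into two nonempty orthogonal parts, their closure under the reflections they define is a root system of type $A_m$, $D_m$, $E_6$, $E_7$ or $E_8$ [5, 6].
- **(F3)** An exact minimizer of a rational convex quadratic over $[0,1]^V$ can be found in polynomial time [18].
- **(F4)** Exact Matching is in **RP** [21], and perfect matching is in **P** [8]. A decision procedure yields a matching by successive edge deletions.

## 4 Equilibrium Existence and Finding

We first prove lower bounds, then describe the graphs with bounded $\nu$, and then use this description to find equilibria.

### 4.1 Hardness with few eigenvalues below −2

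One extra eigenvalue below $-2$ is enough to enforce an exact count.

**Lemma 4.1 (Counter).** *Given $(G,b)$, a set $X\subseteq V$ and an integer $0\le\ell\le|X|$, we can add $|X|$ vertices to obtain a game $(G',b')$ with $\nu(G')\le\nu(G)+1$. Its NE correspond bijectively to the NE of $(G,b)$ with exactly $\ell$ ones in $X$.*

*Proof.* For each $j\in\{0,\dots,|X|\}\setminus\{\ell\}$, add a vertex $w_j$ with neighborhood $X$ and $b'_{w_j}=j+1$. Increase $b_v$ by $|X|-\ell$ for every $v\in X$.

Suppose $X$ contains $\rho$ ones. Then $w_j$ is stable at 1 iff $\rho<j$, and stable at 0 iff $\rho>j$. So all new vertices are stable iff $\rho=\ell$ and exactly those with $j>\ell$ play 1. These $|X|-\ell$ ones cancel the increase of $b$ on $X$.

On the hyperplane $\sum_jz_{w_j}=0$, the quadratic form of $G'$ equals that of $G$ plus $2\sum_jz_{w_j}^2$. This gives the bound on $\nu(G')$. ∎

**Theorem 4.2.** *Exact Matching reduces in polynomial time to EQE on graphs with $\nu\le1$. Counting NE is **#P**-hard on graphs with $\nu=0$.*

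*Proof.* Let $H$ be a graph without isolated vertices, with vertex-edge incidence matrix $B$. Its line graph has $M=B^TB$, so $\nu=0$. Set $b\equiv2$. An NE is a matching of $H$ such that every other edge meets two matching edges, that is, a perfect matching. Counting perfect matchings is **#P**-hard. For the first claim, add a counter on the red edges. ∎

The next proof enforces quadratically many counts with linearly many eigenvalues below $-2$.

**Theorem 4.3.** *Assuming ETH, there is $c>0$ such that, for every sufficiently large fixed $k$, EQE on graphs with $\nu\le k$ has no $O(n^{ck^2})$-time algorithm. The same holds for randomized algorithms under randomized ETH.*

*Proof.* Consider systems of $N$ equations $\xi_i+\xi_j+\xi_l=1$ in Boolean unknowns (positive 1-in-3-SAT). By sparsification [14] and the standard linear-size reduction, ETH rules out time $O(2^{\eta N})$ for some $\eta>0$.

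Let $h=\lfloor k/2\rfloor$ and $t=\binom h2$. Divide the equations evenly into $t$ groups, indexed by the pairs $\pi\subseteq\{1,\dots,h\}$. Add the equations of each group with multipliers $1,4,4^2,\dots$. No carries occur, so we get a system with the same Boolean solutions:
$$\sum_jq_{\pi j}\xi_j=y_\pi\quad\text{for all }\pi,\qquad 0\le q_{\pi j}\le4^{\lceil N/t\rceil}.\tag{2}$$
It also has the fractional solution $\xi\equiv1/3$.

*The game.* For each unknown $\xi_j$, take an even cycle long enough to give $q_{\pi j}$ of its even-position vertices the label $\pi$, for every $\pi$. Each vertex gets at most one label. Join any two labeled vertices whose labels are disjoint. Then
$$M=M_0+Z^TKZ.$$
Here $M_0$ is the PSD matrix $A+2I$ of the cycles, $Z$ is the label-vertex incidence matrix, and $K$ is the disjointness matrix of pairs. Set $b=2\cdot\mathbf1+Z^TKy$.

Let $D$ be the $h\times t$ element-pair incidence matrix, so that $K=J-D^TD+I$. If $Du=0$, then $Ju=0$ and hence $Ku=u$. Therefore
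$$z^TMz=z^TM_0z+\|Zz\|^2\ge0\quad\text{whenever }DZz=0,\tag{3}$$
and $\nu\le h$. Each row of $DZ$ is a 0/1 vector, so $h$ counters enforce $DZx=Dy$. The final graph has $\nu\le2h\le k$.

*Correctness.* Let $x(\xi)$ equal $\xi_j$ on the even positions of cycle $j$ and $1-\xi_j$ on its odd positions. Every solution of (2) gives $Zx(\xi)=y$ and $Mx(\xi)=b$. A Boolean solution thus gives an NE with the required counts.

Conversely, let $x$ be an NE with $DZx=Dy$, and put $d=x-x(1/3)$. Inequality (1) gives $d^TMd\le0$. By (3), $M_0d=0$ and $Zd=0$. Hence $M_0x=2\cdot\mathbf1$, so $x$ alternates on every cycle. Since $Zx=y$, it encodes a Boolean solution of (2).

*Size.* We have $n=O_k(N4^{N/t})$, and $t\ge k^2/10$ for large $k$. Any $c<\eta/20$ now works, once $k$ is large enough for $n^{ck^2}$ to cover the construction time. ∎

### 4.2 The structure of graphs with few eigenvalues below −2

Call a PSD integer matrix a *root matrix* if its diagonal entries lie in $\{0,2\}$. We show that $M$ differs from a root matrix in bounded rank. Fix the constants
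$$L=20^{11},\qquad s=10(L+1).$$

For a partition of $V$, let $W$ be the space of vectors that sum to zero on every class. Call the partition *locally convex* if $\langle z,z\rangle\ge0$ for every $z\in W$ with at most $s$ nonzero entries. Refinement preserves this property.

An *anchor* of a class $T$ is a subset of $T$ of one of two kinds: a single vertex adjacent to the rest of $T$, or an independent set of size $L$.

**Lemma 4.4.** *If $\nu(G)\le k$, we can find in time $n^{O(1)}$ a locally convex partition with at most $L\cdot3^{sk}$ classes, each with an anchor.*

*Proof.* Maintain a set $S$, initially empty. Put $u$ and $v$ in the same class iff $M_{wu}=M_{wv}$ for all $w\in S$. There are at most $3^{|S|}$ classes, and every $z\in W$ satisfies $\langle e_w,z\rangle=0$ for all $w\in S$.

Test local convexity by examining all supports of size at most $s$. If some $z$ violates it, add the support of $z$ to $S$ and repeat. Each vector found has $\langle z,z\rangle<0$ and is $M$-orthogonal to all earlier ones. These vectors form a basis of a negative definite subspace, so there are at most $k$ of them. We stop with $|S|\le sk$.

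Now choose a maximal independent set in each class. If it has at least $L$ vertices, it contains an anchor. Otherwise, assign every other vertex of the class to one of its neighbors in that set. This splits the class into fewer than $L$ classes with single-vertex anchors. ∎

Fix this partition, and let $I_u$ be the anchor of the class of $u$. Define
$$p_u=e_u-\frac1{|I_u|}\sum_{a\in I_u}e_a\in W,\qquad \widetilde P_{uv}=\langle p_u,p_v\rangle.$$
Each $p_u$ has at most $L+1$ nonzero entries. So every principal submatrix of $\widetilde P$ of order at most 10 is PSD. We now round $\widetilde P$ to an integer matrix.

**Lemma 4.5.** *Every entry of $\widetilde P$ is within $32/L$ of an integer.*

*Proof.* Let $I$ be an anchor. Let $z=e_v-e_c$, where $v$ and $c$ lie in a common class, and put $\phi(a)=\langle e_a,z\rangle$. We claim that, for independent uniform $a,a'\in I$,
$$\mathbb E\,|\phi(a)-\phi(a')|\le16/L.\tag{4}$$

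This is trivial if $|I|=1$. Otherwise, let $\bar\phi$ be the mean of $\phi$ on $I$, and put
$$y=\sum_{a\in I}(\phi(a)-\bar\phi)e_a\in W,\qquad \Delta=\sum_{a\in I}(\phi(a)-\bar\phi)^2.$$
Since $I$ is an independent set, $\langle y,y\rangle=2\Delta$. Also $\langle y,z\rangle=\Delta$ and $\langle z,z\rangle\le4$. By local convexity, the form is PSD on the span of $y$ and $z$. Cauchy–Schwarz gives $\Delta^2\le8\Delta$, so $\Delta\le8$. As $\phi$ is integer-valued,
$$\mathbb E|\phi(a)-\phi(a')|\le\mathbb E(\phi(a)-\phi(a'))^2=2\Delta/L,$$
which proves (4).

The entry $\widetilde P_{uv}$ is the mean of the integers $g(a,c)=\langle e_u-e_a,e_v-e_c\rangle$ over $(a,c)\in I_u\times I_v$. Resampling one argument at a time and applying (4) twice gives $\mathbb E|g(a,c)-g(a',c')|\le32/L$. Hence some value $g(a',c')$ is within $32/L$ of the mean. ∎

Let $P$ be obtained by rounding each entry of $\widetilde P$ to the nearest integer.

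**Lemma 4.6.** *$P$ is a root matrix.*

*Proof.* We start with the diagonal. If $|I_v|=1$, then $\widetilde P_{vv}$ is 0 when $v$ is the anchor vertex and 2 otherwise. If $|I_v|=L$, then
$$\widetilde P_{vv}=2-2\theta+2/L,\qquad\text{where }\theta=\frac1L\sum_{a\in I_v}M_{va}\in[0,1].$$
Thus $P_{vv}\in\{0,1,2\}$.

Suppose $P_{vv}=1$. Then $1/3\le\theta\le2/3$, so $v\notin I_v$ and $\theta$ is the fraction of $I_v$ adjacent to $v$. Choose a non-neighbor $c\in I_v$ of $v$. On $I_v$, the function $\phi(a)=M_{av}-M_{ac}$ equals 1 at neighbors of $v$ and is at most 0 elsewhere. The left side of (4) is then at least $2\theta(1-\theta)\ge4/9$, a contradiction.

Next we show that $P$ is PSD. The $2\times2$ principal submatrices of $\widetilde P$ give $|\widetilde P_{uv}|\le2+2/L$, so $|P_{uv}|\le2$. Let $|X|\le10$. The eigenvalues of $P_X$ have absolute value at most 20, and the product of the nonzero ones is a nonzero integer. So each nonzero eigenvalue has absolute value at least $20^{-9}$.

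On the other hand, $\widetilde P_X$ is PSD. By Lemma 4.5, every eigenvalue of $P_X$ is at least $-320/L>-20^{-9}$. Hence $P_X$ is PSD.

In particular, every row of $P$ with diagonal entry 0 vanishes. Apply (F1) to the remaining rows and columns. ∎

**Theorem 4.7.** *There is an absolute constant $C$ such that every graph satisfies*
$$A+2I=P+R,$$
*where $P$ is a root matrix and $R$ is an integer matrix of rank at most $C^{\nu(G)}$ with entries in $[-3,3]$. The decomposition can be computed in time $n^{O(1)}$. Conversely, any such decomposition has $\operatorname{rank}R\ge\nu(G)$.*

*Proof.* If $\nu(G)=0$, take $R=0$. Otherwise take $P$ as above and put $R=M-P$. The bound on the entries follows from $|P_{uv}|\le2$.

For $u,u'$ in one class, $p_u-p_{u'}=e_u-e_{u'}$. If $v,v'$ also lie in one class, then
$$(e_u-e_{u'})^TR(e_v-e_{v'})=(e_u-e_{u'})^T(\widetilde P-P)(e_v-e_{v'}).$$
The left side is an integer, and the right side has absolute value at most $128/L<1$. So both vanish.

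Such differences span $W$, so $R$ maps $W$ into its Euclidean orthogonal complement. If there are $t$ classes, then $W$ has codimension $t$. Hence $\operatorname{rank}R\le2t\le2L\cdot3^{s\nu(G)}$.

For the converse, $M$ is PSD on $\ker R$. ∎

### 4.3 Finding NE with few eigenvalues below −2

Let $M=P+R$ as in Theorem 4.7, and let $r=\operatorname{rank}R$. Let $Q$ consist of $r$ linearly independent rows of $R$, and write $R=\Gamma Q$. For Boolean $x$, the vector $Qx$ lies in $Y=\{-3n,\dots,3n\}^r$. Once this vector is fixed, the equilibrium inequalities become linear equations.

For $y\in Y$, put $b^y=b-\Gamma y$. Let $x^*$ minimize $\frac12x^TPx-(b^y)^Tx$ over $[0,1]^V$, and put
$$g=Px^*-b^y,\qquad F=\{v:g_v=0\}.$$
By optimality, $x^*_v=0$ when $g_v>0$, and $x^*_v=1$ when $g_v<0$.

**Lemma 4.8.** *A Boolean vector $x$ with $Qx=y$ is an NE iff it agrees with $x^*$ outside $F$ and $P_Fx_F=P_Fx^*_F$. In that case $Px=Px^*$.*

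*Proof.* Put $d=x-x^*$. Then $Mx-b=g+Pd$, and $g_vd_v\ge0$ for every $v$.

If $x$ is an NE, (1) gives $g^Td+d^TPd\le0$. Both terms are nonnegative, so both vanish. Thus $d$ is supported on $F$ and $Pd=0$.

Conversely, the stated conditions give $d^TPd=0$, hence $Pd=0$ and $Mx-b=g$. Every agent is then stable by Observation 3.3. ∎

**Lemma 4.9.** *Let $P$ be a root matrix of order at most $n$, and let $Q$ have $r$ rows and integer entries in $[-3,3]$. Given rational $x^*$ and $y$, we can find a Boolean solution of $Px=Px^*$, $Qx=y$, if one exists, in time $n^{O(r+1)}$ times a polynomial in the input length, using an Exact Matching oracle. For $r=0$ no oracle is needed.*

*Proof.* Split $P$ into indecomposable diagonal blocks $P_X$. For each block, we compute all values of $Qx$ attained by Boolean $x$ supported on $X$ with $P_Xx_X=P_Xx^*_X$, with one witness for each value. Dynamic programming over $Y$ then combines the blocks.

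*Blocks of rank at most 8.* At most eight rows of $P_X$ span its row space. Process the variables one at a time, recording the attainable partial sums in these rows and in $Q$. There are $n^{O(r+1)}$ states.

*Blocks of rank $m\ge9$.* By (F2), $P_X$ is the Gram matrix of roots in $A_m$ or $D_m$. Hence $P_X=B^TB$, where every column of $B$ has exactly two nonzero entries, each $\pm1$. To compute $B$, close the vectors under reflections, which gives at most $2m^2$ roots. Then choose simple roots and identify their Dynkin diagram with the standard one.

The constraint is now $Bx_X=c$, where $c=Bx^*_X$. We encode it by a form of Tutte's gadget [26]. For every nonzero entry $B_{iv}$, create a node $(i,v)$. Its *literal* is $x_v$ if $B_{iv}=1$, and $1-x_v$ otherwise. Row $i$ says that exactly
$$c'_i=c_i+|\{v:B_{iv}=-1\}|$$
of its literals equal 1. If $c'_i$ is not an integer between 0 and the number of these literals, there is no solution. Otherwise create $c'_i$ *slot* nodes, each adjacent to all nodes $(i,v)$.

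If the two entries of column $v$ have equal signs, join its two nodes. If they have opposite signs, give the two nodes a new common neighbor. Read a literal as 1 when its node is matched to a slot. The perfect matchings then represent exactly the Boolean solutions of $Bx_X=c$. This settles the case $r=0$.

To test a value $y'\in Y$, combine the equations $Qx=y'$ in base $6n+1$ into one equivalent equation $w^Tx=w_0$. For each $v$, choose one of its nodes $(i,v)$ and give the edges from that node to slots the weight $B_{iv}w_v$. All other edges get weight 0. The weight of a perfect matching is then $w^Tx$ plus a known constant.

Add a common constant to make all edge weights positive. Replace each edge of weight $\omega$ by a path of $2\omega-1$ edges, colored alternately and starting with red. The number of red edges in a perfect matching now equals its former weight. This is an Exact Matching instance of size $n^{O(r+1)}$. ∎

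**Theorem 4.10.** *On graphs with $\nu\le k$, EQE and EQF can be solved by a randomized algorithm with one-sided error in time $n^{2^{O(k)}}$. For every fixed $k\ge1$, both problems are equivalent to Exact Matching under deterministic polynomial-time Turing reductions.*

*Proof.* Compute the decomposition of Theorem 4.7, so that $r\le C^k$. For each $y\in Y$, compute $x^*$ by (F3) and fix the variables outside $F$. Subtract their contribution from $y$, and apply Lemma 4.9 to $P_F$ and the corresponding columns of $Q$. By Lemma 4.8, this finds an NE iff one exists.

Implement the oracle by (F4), with enough repetitions to make the total error probability at most $1/3$. Verify any profile before returning it. The reverse reduction is Theorem 4.2. ∎

**Remark.** The theorem depends on every edge being anti-coordinating. Suppose $A$ may also have entries $-1$, with NE defined by (1). Then EQE is **NP**-hard already for $\nu\le1$.

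To see this, let $B$ be the incidence matrix of at least $q$ distinct triples on $3q$ elements. Take $M=B^TB-J$ and $b\equiv3-q$, and add a counter requiring $q$ ones. A chosen triple is stable iff it is disjoint from the other chosen triples, and an exact cover gives $Mx=b$. So the NE are the exact covers. The final form is PSD on the hyperplane where the triple coordinates sum to zero.

### 4.4 Deterministic algorithms for special classes

**Theorem 4.11.** *EQF has a deterministic polynomial-time algorithm in each of the following cases.*

1. *$\nu(G)=0$.*
2. *$G$ has at most $k$ eigenvalues less than or equal to $-2$, for fixed $k$. Here all NE can be listed in polynomial time.*
3. *Every block of $G$ has least eigenvalue greater than $-2$. Here there is at most one NE.*

*Proof.* (1) Use the algorithm above with $R=0$.

(2) For each $y$, the NE with $Qx=y$ satisfy $Px=Px^*$. The solutions of these equations, if any, form a translate of $\ker P\cap\ker Q\subseteq\ker M$. Gaussian elimination leaves at most $k$ free coordinates, and we test their Boolean values.

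(3) We treat a more general game. Agent $v$ is stable at 1 iff $(Ax)_v\le\alpha_v$, and stable at 0 iff $(Ax)_v\ge\beta_v$, where $\beta_v-\alpha_v\ge2$. Initially $\alpha_v=b_v-2$ and $\beta_v=b_v$. If $u$ is stable in two profiles with difference $d$, then
$$d_u(Md)_u\le0.\tag{5}$$

The equilibria satisfy (1) with $A+\operatorname{diag}(\beta-\alpha)$ and $\beta$ in place of $M$ and $b$. When $M$ is positive definite, so is this matrix. The only candidate is then the unique minimizer of a strictly convex quadratic, which (F3) finds. This handles components consisting of a single block.

Otherwise, take a leaf block $U$ with cut vertex $v$. For each $\sigma\in\{0,1\}$, the preceding paragraph applied to $U-v$ gives at most one profile $x^\sigma$ on $U$ that has $x^\sigma_v=\sigma$ and keeps $U-v$ stable. Let $m_\sigma$ be the number of neighbors of $v$ that play 1 in it.

Suppose both profiles exist, and put $d=x^1-x^0$. The number $d^TM_Ud$ is a positive even integer, so (5) gives
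$$2\le d^TM_Ud\le(M_Ud)_v=2+m_1-m_0.$$
Thus $m_1\ge m_0$. Delete $U-v$ and replace $(\alpha_v,\beta_v)$ by $(\alpha_v-m_1,\beta_v-m_0)$. The gap remains at least 2.

If only one profile exists, make its update. Then forbid the other action by making $\alpha_v$ sufficiently small or $\beta_v$ sufficiently large. If neither exists, there is no NE. Each deletion preserves the equilibria bijectively, so induction completes the proof. ∎

The blocks of a graph without even cycles are vertices, edges and odd cycles. Case 3 therefore contains these graphs as well as complete graphs, although the algorithms of [23] are faster on those two classes.

## 5 The Least Eigenvalue

We now allow many eigenvalues below $-2$ and bound the least eigenvalue $\lambda_{\min}$ instead. The algorithms follow from Theorem 4.11(1) and two known results.

- **(F5)** There is a constant $\lambda^*\approx2.0198$ such that, for each $\lambda<\lambda^*$, only finitely many connected graphs satisfy $-\lambda\le\lambda_{\min}<-2$ [16].
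- **(F6)** For each $\lambda<1+\sqrt2$ there is $\delta(\lambda)$ such that every connected graph with $\lambda_{\min}\ge-\lambda$ and minimum degree at least $\delta(\lambda)$ has $\lambda_{\min}\ge-2$ [13].

Both reductions start from Exact Cover by 3-Sets with every element in exactly three sets, which is **NP**-complete [11]. Membership of EQE in **NP** is clear.

**Theorem 5.1.** *For fixed $\lambda<\lambda^*$, EQF is solvable in polynomial time on graphs with $\lambda_{\min}\ge-\lambda$. EQE is **NP**-complete on graphs with $\lambda_{\min}\ge-2.1$ and maximum degree 6.*

*Proof.* For the first claim, (F5) shows that every component has bounded size or has $\nu=0$.

*The game.* For each element, create a triangle with *quota* 1, having one vertex for each set that contains the element. For each set $S$, create a vertex $w_S$ and eight triples $T_1,\dots,T_8$. Make each $T_{2i-1}\cup T_{2i}$ a clique with quota 3. Then add the following edges, called *links*:

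- all edges from $w_S$ to $T_1$;
- a perfect matching between $T_{2i}$ and $T_{2i+1}$, for $i=1,2,3$;
- a perfect matching between $T_8$ and the three triangle vertices that belong to $S$.

Set $b_{w_S}=2$, and set $b_u=q+1$ on each clique with quota $q$.

*Correctness.* A vertex $u$ of a clique $K$ has exactly one link $uu'$. Writing $x(K)$ for the sum of $x$ on $K$, we have $(Mx)_u=x(K)+x_u+x_{u'}$. If $x(K)>q$, the ones in $K$ are unstable. If $x(K)<q$, the zeros are unstable. If $x(K)=q$, then $u$ is stable iff $x_{u'}\ne x_u$. The vertex $w_S$ is stable whenever it differs from all three of its neighbors.

So $x$ is an NE iff every quota is met and every link has unequal ends. In the gadget of $S$, this forces the even triples to play $x_{w_S}$, and the odd triples and the triangle vertices to play $1-x_{w_S}$. The triangle quotas then say that the sets with $x_{w_S}=0$ form an exact cover.

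*The spectrum.* For real $z$,
$$z^T(A+2.1I)z=\sum_Kz(K)^2+\sum_{\text{links }uu'}(z_u+z_{u'})^2-\sum_Sz_{w_S}^2+0.1\|z\|^2.$$
Discard the nonnegative terms that involve triangle vertices. For a fixed $S$, let $a_0=z_{w_S}$, and let $a_j$ be $(-1)^j$ times the mean of $z$ on $T_j$. By Cauchy–Schwarz, the terms belonging to $S$ sum to at least
$$-0.9a_0^2+\sum_{j=1}^8\left(\kappa_j(a_j-a_{j-1})^2+0.3a_j^2\right),$$
where $\kappa_j=3$ for odd $j$ and $\kappa_j=9$ for even $j$.

Minimizing over $a_8,\dots,a_1$ in turn leaves $(\gamma_0-0.9)a_0^2$, where
$$\gamma_8=0,\qquad\gamma_{j-1}=\left(\frac1{\kappa_j}+\frac1{0.3+\gamma_j}\right)^{-1}.$$
The right side increases with $\gamma_j$. Rounding down at each step shows that $\gamma_7,\dots,\gamma_0$ are at least
$$0.29,\ 0.49,\ 0.72,\ 0.76,\ 0.94,\ 0.87,\ 1.03,\ 0.92.$$
Thus $\gamma_0>0.9$, and $A+2.1I$ is PSD. ∎

**Theorem 5.2.** *For fixed $\lambda<1+\sqrt2$, EQF is solvable in polynomial time on graphs with $\lambda_{\min}\ge-\lambda$ and minimum degree at least $\delta(\lambda)$. For every fixed $\delta$, EQE is **NP**-complete on graphs with $\lambda_{\min}\ge-1-\sqrt2$ and minimum degree at least $\delta$.*

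*Proof.* The first claim follows from (F6) and Theorem 4.11(1).

For the second, create for each set $S$ three paths $u_iv_iw_i$, indexed by $i\in\mathbb Z_3$. Make each pair $\{v_i,w_{i+1}\}$ a clique. Assign $u_0,u_1,u_2$ to the three elements of $S$, and make the vertices assigned to each element a clique. Set $b=2$ on all these vertices. Enlarge each of these cliques by $\delta$ new vertices with $b=0$, which always choose 0.

The minimum degree is at least $\delta$. The matrix $A$ is the sum of the adjacency matrices of a disjoint union of cliques and a disjoint union of three-vertex paths. Hence $\lambda_{\min}\ge-1-\sqrt2$.

In an NE the ones form an independent set. A path end that plays 0 needs two neighbors playing 1, and these must be its path center and a member of its clique. Every clique contains a path end. Therefore $x_{u_i}=x_{w_i}=1-x_{v_i}$ on every path, and every clique contains exactly one 1. Conversely, these conditions make every vertex stable.

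The cliques containing $\{v_i,w_{i+1}\}$ force $x_{u_0}=x_{u_1}=x_{u_2}$. The element cliques then express an exact cover. ∎

## 6 Conclusions and Future Work

On undirected graphs with a bounded number of eigenvalues below $-2$, SE equilibria can be found in randomized polynomial time. For any fixed positive bound, the randomness can be removed iff Exact Matching is in **P**.

Two gaps remain. First, under randomized ETH the optimal exponent lies between $\Omega(k^2)$ and $2^{O(k)}$. Our constants are very large, so the general algorithm classifies the problem but is not practical. Improving the rank bound in Theorem 4.7 appears related to Torgašev's problem of bounding the rank of a graph by its number of negative eigenvalues [9, 25]. Second, without a degree condition, we locate the onset of hardness only between $-\lambda^*$ and $-2.1$. It would also be interesting to know whether $\nu$ constrains the limit cycles of the sequential dynamics.

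## References

[1] H. Acharya, Z. Jiang. Beyond the classification theorem of Cameron, Goethals, Seidel, and Shult. arXiv:2404.13136.

[2] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM* 62, 2015.

[3] P. Bednarz, C. Hernández-Cruz, I. Włoch. On the existence and the number of (2-d)-kernels in graphs. *Ars Combin.* 121, 2015.

[4] Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.* 104, 2014.

[5] A. E. Brouwer, A. M. Cohen, A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

[6] P. J. Cameron, J.-M. Goethals, J. J. Seidel, E. E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra* 43, 1976.

[7] Y. Du. Bipartite Exact Matching in P. arXiv:2604.01571.

[8] J. Edmonds. Paths, trees, and flowers. *Canad. J. Math.* 17, 1965.

[9] C. Elphick, H. Kumar, S. Pragada, T. J. Spier. Resolution of a problem of Mohar on non-positive inertia. arXiv:2609.06319.

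[10] D. Goel. Deterministic Exact Matching in subexponential time. arXiv:2612.04427.

[11] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[12] P. L. Hammer, A. A. Rubin. Some remarks on quadratic programming with 0-1 variables. *RAIRO* 4, 1970.

[13] A. J. Hoffman. On graphs whose least eigenvalue exceeds $-1-\sqrt2$. *Linear Algebra Appl.* 16, 1977.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[15] S. Jain, F. Stephan, H. Tang. Strictly unfriendly $k$-partitions: sharp degree thresholds and ETH-based lower bounds. arXiv:2610.04440.

[16] Z. Jiang, A. Polyanskii. Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below. arXiv:2111.10366.

[17] M. Klimm, M. J. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849.

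[18] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.* 20, 1979.

[19] M. Lampis, Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627.

[20] A. Lassota, K. Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. arXiv:2503.05548.

[21] K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[22] P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.

[23] Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, A. Vullikanti. Networked anti-coordination games meet graphical dynamical systems: equilibria and convergence. *AAAI*, 2023. arXiv:2301.02889.

[24] C. H. Papadimitriou, M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM* 29, 1982.

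[25] A. Torgašev. On graphs with a fixed number of negative eigenvalues. *Discrete Math.* 57, 1985.

[26] W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canad. J. Math.* 6, 1954.

[27] G. R. Vijayakumar. Signed graphs represented by $D_\infty$. *European J. Combin.* 8, 1987.
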